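\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\SVT}{SVT}
\DeclareMathOperator{\Tail}{Tail}
\DeclareMathOperator{\Smooth}{Smooth}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{Graphon Estimation beyond Singular Value Thresholding:\\ An Oracle Inequality and a Sharp Sobolev Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal singular value thresholding (USVT) estimates the edge probabilities of an $\alpha$-smooth graphon with $d$-dimensional labels at rate $(n\rho)^{-2\alpha/(2\alpha+d)}$, where $n$ is the number of vertices and $\rho$ is the sparsity. It pays order $1/(n\rho)$ for each eigenvector that it keeps. We show that this cost can be removed in polynomial time. For every H\"older or Sobolev graphon, and at every sparsity, our estimator loses only the energy of the eigenvalues below the Kesten--Stigum threshold, up to factors $1+\delta$ and a remainder that is polynomially smaller than the USVT rate. Over a Sobolev ball its risk is at most $(C^*+o(1))(n\rho)^{-2\alpha/(2\alpha+d)}$ as $n\rho\to\infty$, with $C^*$ explicit. For $\alpha>d/2$, polynomial estimators of degree $n^{c}$ cannot improve on $C^*$. For $n\rho=\Omega(\log n)$, no eigenvalue shrinkage of the adjacency matrix attains it.
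\end{abstract}

\section{Introduction}

A basic problem in network analysis is to recover, from one observed graph, the probability that each pair of vertices is linked. We study it in the graphon model. Labels $x_1,\dots,x_n$ are drawn independently from a distribution $\mu$ on $[0,1)^d$. A symmetric function $f$ with values in $[0,1]$ defines $M_{ij}=f(x_i,x_j)$ for $i\ne j$, and $M_{ii}=0$. We observe a symmetric adjacency matrix $A$ whose entries $A_{ij}$, $i<j$, are independent Bernoulli$(\rho M_{ij})$ variables given the labels. The sparsity $\rho\in(0,1]$ is known. The risk of an estimator is $\MSE(\hat M)=n^{-2}\E\|\hat M-M\|_F^2$. We write $N=n\rho$.

The minimax rates for block models, and for H\"older graphons with $d=1$, are attained by least squares over all partitions of the vertices \cite{GLZ,KTV}, which takes exponential time. The benchmark among efficient methods is Chatterjee's universal singular value thresholding (USVT) \cite{Cha}. Xu \cite[Theorem 1]{Xu} proved that for $N=\Omega(\log n)$,
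\begin{equation}\label{eq:xu}
\MSE(\hat M_{\rm USVT})\le C\min_{0\le j\le n}\Big(\frac jN+\frac1{n^2}\sum_{i>j}\E\lambda_i^2(M)\Big)+\frac1n .
\end{equation}
For H\"older and Sobolev graphons of smoothness $\alpha$ he deduced \cite[Theorem 3]{Xu} the rate
\[
N^{-2\alpha/(2\alpha+d)}=N^{\gamma-1},\qquad\text{where }\gamma=\frac d{2\alpha+d}.
\]
Later work has mostly supported this benchmark. Luo and Gao \cite{LG} showed that low-degree polynomials cannot substantially improve the USVT rate for block models with at most $\sqrt n$ blocks, and Chin, Mossel, Sohn and Wein \cite{CMSW} sharpened their bound. For dense H\"older graphons with $d=1$ and $\alpha>1/2$, the low-degree lower bound of \cite{LG} has the smaller order $n^{-(2\alpha+1)/(2\alpha+2)}$. Chen and Lei \cite{CL} proved that USVT is minimax up to a logarithm when only eigenvalue decay is assumed.

The bound \eqref{eq:xu} has a variance term for the eigenvectors that are kept and a bias term for those that are dropped. The results above leave open the following question.
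\begin{center}
\emph{For a smooth graphon, how much of these two terms must an efficient estimator pay?}
\end{center}

We show that, to leading order, none of the variance has to be paid, and only part of the bias. Let
\[
\sigma^2=\max_{0\le t\le1}t(1-\rho t)\in[\tfrac14,1],\qquad
\Tail_\delta(M)=\frac1{n^2}\sum_i\lambda_i^2(M)\,\one\big\{|\lambda_i(M)|\le(1+\delta)\sigma\sqrt{n/\rho}\big\}.
\]
The level $\sigma\sqrt{n/\rho}$ is the Kesten--Stigum threshold at the largest possible edge variance. Under the smoothness assumptions of \cite{Xu}, and with no condition on $\rho$, we give for each $\delta\in(0,1]$ a polynomial-time estimator with
\[
\MSE(\hat M)\le(1+\delta)\,\E\Tail_\delta(M)+O(N^{\gamma-1-c}),\qquad c>0 .
\]
No eigengap, separation or identifiability condition is needed. Maximizing the first term over a Sobolev ball gives an explicit constant in front of $N^{\gamma-1}$, in the spirit of Pinsker's theorem \cite{Pin}. Two lower bounds complement this. Eigenvalue shrinkage has a strictly larger worst-case constant, and on some graphons it is worse than our estimator by a power of $N$. For $\alpha>d/2$, low-degree polynomials can improve neither the worst-case exponent nor our constant.

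The proof has three ingredients. First, we attach a weighted path to each vertex, so that the noise has the same strength everywhere. This turns the Bethe Hessians \cite{SKZ,DM} for all values of their parameter into one symmetric matrix; attached paths play a similar role in scattering on graphs \cite{CG}. We analyze its outliers with self-avoiding walks, as in \cite{Mas}, and with the nonbacktracking estimate of \cite{BBK}. Second, we extract the part of the outlier eigenvectors that is constant on large groups of vertices, by an energy increment argument like that of \cite{FK}. Third, we use that the noise is small on all such groupings at once, as in the analysis of least squares \cite{GLZ}. Denoising sample eigenvectors is known to improve on principal components at fixed rank \cite{ZSF}. Here the effective rank grows like a power of $N$.

\paragraph*{Notation}
For a matrix $X$ we write $X_i$ for its $i$th row, $\|X\|$ for its spectral norm and $s_i(X)$ for its singular values. Eigenvalues are ordered by decreasing modulus, and $\preceq$ is the semidefinite order. The matrix $\SVT_t(X)$ keeps the terms of the singular value decomposition with $s_i(X)>t$. Let
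\[
\cR(X)=\sum_i\big(s_i^2(X)\wedge1\big)=\min_{X'}\big(\rank X'+\|X-X'\|_F^2\big).
\]
Then $\sqrt{\cR}$ is subadditive, $\cR(PXQ)\le(1\vee\|P\|\|Q\|)^2\cR(X)$, and $X$ has at most $\cR(X/t)$ singular values above $t$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $\rho$. Running times are counted in real arithmetic with exact eigendecompositions.

\section{Main results}

We use units in which the Kesten--Stigum threshold is one. Put
\[
\tau=\sigma/\sqrt N,\qquad q=\sigma\sqrt N,\qquad Y=A/q,\qquad \Theta=\E[Y\mid M]=M/(n\tau).
\]
Let $\Theta=\sum_i\theta_iu_iu_i^\top$ be the spectral decomposition, and let $\Psi=\sum_i(|\theta_i|\wedge1)u_iu_i^\top$. For $1\le k\le n$ define
\[
\beta_k(M)=\min_\Pi\|(I-\Pi)\Psi\|_F^2,\qquad
\chi_k(M)=\beta_k(M)+\log(2k)+\frac{k^2\log^2(2k)}N .
\]
Here $\Pi$ ranges over the orthogonal projections onto spans of indicator vectors of disjoint sets of vertices, each of size at least $n/k$. The sets need not cover all vertices. Thus $\beta_k$ is a $k$-means cost of the spectral embedding of $M$, and always $\beta_k\le\|\Psi\|_F^2=\cR(\Theta)$.

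The estimator is Algorithm~\ref{alg:main}. Its subroutine, Algorithm~\ref{alg:smooth}, returns a matrix that averages over groups of vertices. Step 4 of the subroutine is a maximum-weight bipartite matching with $s$ copies of each $j_a$. Hence the total running time is polynomial in $n$ and $\Lambda$.

\begin{algorithm}[htb]
\caption{$\Smooth(Z)$}\label{alg:smooth}
\begin{algorithmic}[1]
\STATE Input: a matrix $Z$ with $n$ rows, and integers $k,T$. Set $s=\lceil n/k\rceil$ and $\Sigma_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $R=(I+\Sigma_t)^{-1}Z$. Draw vertices $j_1,\dots,j_k$ independently and uniformly.
\STATE Find disjoint sets $V_1,\dots,V_k$, each of size at most $s$, that maximize $\sum_a\sum_{i\in V_a}\langle R_i,R_{j_a}\rangle$.
\STATE Let $\Phi_t=s^{-1/2}[\one_{V_1},\dots,\one_{V_k}]$ and $\Sigma_{t+1}=\Sigma_t+\Phi_t\Phi_t^\top$.
\ENDFOR
\STATE Output $I-(I+\Sigma_t)^{-1}$ for a uniformly random $t\in\{0,\dots,T-1\}$.
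\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Thresholding with smoothed eigenvectors}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $A$, $\rho$, $\delta\in(0,1]$, and integers $1\le k\le n$, $\Lambda\ge3$. Set $\eta=\delta^2/100$ and $T=\Lambda^{20}$.
\STATE Let $S$ be diagonal with $S_{ii}=\one\{\sum_jA_{ij}\le(1+\eta)N\}$, and let $\tilde Y=SYS$.
\STATE Let $\hat D$ be diagonal with $\hat D_{ii}=1\wedge\|(Y-\SVT_6(\tilde Y))_i\|^2$, and let $\Omega=(I-\hat D)^{1/2}$.
\STATE Let $J$ consist of $n\times n$ blocks indexed by $0,\dots,n$. Its nonzero blocks are $J_{00}=\tilde Y$, $J_{01}=J_{10}=\Omega$, and $J_{h,h+1}=J_{h+1,h}=I$ for $1\le h<n$.
\STATE Let $P$ project onto the eigenvectors of $J$ with eigenvalues of modulus above $2+\delta^2/4$. Let $Z$ consist of the first $n$ rows of $P$.
\STATE Let $Y'=\tilde Y-\SVT_{2\Lambda}(\tilde Y)$, $G_1=\Smooth(Z)$ and $G=\Smooth(Y'G_1Z)$.
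\STATE Let $\hat\Theta=G\tilde YG+\SVT_{20}(\tilde Y-G\tilde YG)$. Output $\hat M=n\tau\hat\Theta$, with entries clipped to $[0,1]$ and zero diagonal.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
For each $\delta\in(0,1]$ there is a constant $C=C(\delta)$ with the following property. For all $n,\rho,k,\Lambda$ and every fixed symmetric $M\in[0,1]^{n\times n}$ with zero diagonal, Algorithm~\ref{alg:main} satisfies
\[
\MSE(\hat M)\le(1+\delta)\Tail_\delta(M)
+C\min_{0\le j\le n}\Big(\frac jN+\frac1{\Lambda^2n^2}\sum_{i>j}\lambda_i^2(M)\Big)
+C\Lambda^{46/\delta}\,\frac{\chi_k(M)}N .
\]
\end{theorem}

With $\delta=k=1$ and $\Lambda=3$, the right side is $O((\cR(\Theta)+1)/N)$. So Theorem~\ref{thm:oracle} contains \eqref{eq:xu}, up to the constant and an additive $O(1/N)$, at every sparsity. That special case could also be obtained by standard degree trimming \cite{LLV}. The new content is for large $\Lambda$. The middle term is then the USVT bound for the much smaller matrix $M/\Lambda$, and the last term is small if the eigenvectors of $M$ can be clustered.

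\subsection{Smooth graphon}

We use the two smoothness conditions of \cite{Xu}. Let $\ell=\lceil\alpha\rceil-1$. The \emph{H\"older condition} allows any $\mu$, and requires that each $g=f(\cdot,y)$ satisfy
\[
\sum_{|\kappa|=\ell}\frac1{\kappa!}|\partial^\kappa g(x)-\partial^\kappa g(x')|\le L\|x-x'\|_\infty^{\alpha-\ell}.
\]
The \emph{Sobolev condition}, written $f\in\cS(\alpha,L)$, requires that $\mu$ be Lebesgue measure and that $\int|f(\cdot,y)|_\alpha^2\,dy\le L^2$. For integer and noninteger $\alpha$ respectively, the seminorm on the unit cube is
\[
|g|_\alpha^2=\sum_{|\kappa|=\alpha}\int|\partial^\kappa g|^2,\qquad
|g|_\alpha^2=\sum_{|\kappa|=\ell}\iint\frac{|\partial^\kappa g(x)-\partial^\kappa g(x')|^2}{\|x-x'\|_2^{d+2(\alpha-\ell)}}\,dx\,dx' .
\]

\begin{theorem}\label{thm:smooth}
Fix $\alpha,L,d$ and $\delta\in(0,1]$. There are constants $c_0,c,C>0$ such that Algorithm~\ref{alg:main}, with $k=\lceil N^{(1+3\gamma)/4}\rceil$ and $\Lambda=2+\lceil N^{c_0}\rceil$, satisfies
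\[
\MSE(\hat M)\le(1+\delta)\,\E\Tail_\delta(M)+C(n\rho)^{-\frac{2\alpha}{2\alpha+d}-c}
\]
for all $n$, all $\rho$, and every $f$ that obeys the H\"older or the Sobolev condition.
\end{theorem}

On the Sobolev ball the worst case of the first term can be computed. Let $\omega$ be the Fourier symbol of $|\cdot|_\alpha^2$ on $\R^d$. For integer and noninteger $\alpha$ respectively,
\[
\omega(\xi)=\sum_{|\kappa|=\alpha}(2\pi\xi)^{2\kappa},\qquad
\omega(\xi)=\sum_{|\kappa|=\ell}(2\pi\xi)^{2\kappa}\int_{\R^d}\frac{|e^{2\pi i\xi\cdot h}-1|^2}{\|h\|_2^{d+2(\alpha-\ell)}}\,dh .
\]
Let $v_\alpha$ be the volume of $\{\omega\le1\}$, and set
\[
R^*=\Big(\frac{(2\alpha+d)L^2}{d}\Big)^{\frac d{2\alpha+d}}\Big(\frac{v_\alpha\sigma^2}{n\rho}\Big)^{\frac{2\alpha}{2\alpha+d}} .
\]
For example, $v_\alpha=1/\pi$ when $d=1$ and $\alpha$ is an integer.

\begin{theorem}\label{thm:constant}
If $n\rho\to\infty$, the estimator of Theorem~\ref{thm:smooth} satisfies
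\[
\sup_{f\in\cS(\alpha,L)}\MSE(\hat M)\le\big((1+\delta)^3+o(1)\big)R^* .
\]
Letting $\delta\to0$ slowly enough gives a polynomial-time estimator with risk at most $(1+o(1))R^*$.
\end{theorem}

\subsection{Comparison to lower bounds}

We first compare with polynomial estimators, the usual model for computational limits in this problem \cite{SW,LG,CMSW}.

\begin{theorem}\label{thm:lower}
Suppose that $N\to\infty$ and that the integers $\ell_n\ge1$ satisfy $\ell_n^{13}N^{2\gamma}=o(n)$. There are graphons $f_n\in\cS(\alpha,L)$ on which every estimator whose entries are polynomials in $A$ of degree at most $\ell_n$ has $\MSE\ge(1-o(1))R^*$.
\end{theorem}

If $\alpha>d/2$, then $2\gamma<1$, so one can take $\ell_n=\lceil n^c\rceil$ whenever $n\rho\to\infty$. Theorems~\ref{thm:constant} and~\ref{thm:lower} then match, including the constant. This is evidence, and not a proof, that $R^*$ is the best risk in polynomial time. In particular, Algorithm~\ref{alg:main} is not itself a polynomial of low degree.

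Next, call an estimator \emph{spectral} if it is diagonal in an orthonormal eigenbasis of $A$. Its eigenvalues are arbitrary and may even depend on $M$. This class includes hard thresholding, soft thresholding and optimal shrinkage \cite{Nad}, before any entrywise post-processing such as clipping.

\begin{proposition}\label{prop:spectral}
Suppose that $N=\Omega(\log n)$, and fix $\theta>1$. There are graphons $f_n\in\cS(\alpha,L)$ on which every spectral estimator has
\[
\MSE\ge\big(2-\theta^{-2}-o(1)\big)\theta^{-2\gamma}R^*,
\]
while $\E\Tail_\delta(M)=O(1/n)$ for each fixed $\delta<\theta-1$.
\end{proposition}

By Theorem~\ref{thm:smooth}, on these graphons Algorithm~\ref{alg:main} beats every spectral estimator by a power of $N$. Taking $\theta^2=(1+\gamma)/(2\gamma)$ shows that the worst-case risk of spectral estimators asymptotically exceeds $R^*$ by at least the factor $\frac2{1+\gamma}(\frac{2\gamma}{1+\gamma})^\gamma>1$. This factor tends to $2$ as $\alpha\to\infty$. The proof is in Appendix~\ref{app}.

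\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:oracle}}

In this subsection $M$ is fixed and constants depend only on $\delta$. Since $\MSE\le1$, we may assume that $N$ exceeds a large constant and that $k\le N$. Write $\beta=\beta_k(M)$, $\chi=\chi_k(M)$ and $r=1+\cR(\Theta)$, and let $\Pi$ attain $\beta$. We have $\|\Theta\|_F^2\le4N$, $r\le1+k+\beta$ and $\beta\le n$. Therefore
\begin{equation}\label{eq:r}
r\le5N,\qquad r^2/n\le C\chi .
\end{equation}
We use \cite[Lemma 1]{Xu} in the following form:
\begin{equation}\label{eq:svt}
\|\SVT_t(X)-X_0\|_F^2\le16t^2\,\cR(X_0)\qquad\text{whenever }t\ge2\vee2\|X-X_0\| .
\end{equation}

Let $H=Y-\Theta$ and $\tilde H=\tilde Y-\Theta$. The entries of $H$ above the diagonal are independent and centered, with $|H_{ij}|\le1/q$ and $v_{ij}:=\E H_{ij}^2\le1/n$. Let $D$ be diagonal with $D_{ii}=\sum_jH_{ij}^2$, and let $\bar D=\E D\preceq I$. Let $\mathcal F$ be the set of matrices $s^{-1/2}[\one_{V_1},\dots,\one_{V_k}]$ with disjoint sets $V_a$ of size at most $s=\lceil n/k\rceil$.

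We need four lemmas. The first controls the noise.

\begin{lemma}\label{lem:noise}
There is an event $\cE$, determined by $A$ and of probability at least $1-C/N$, on which:
\begin{itemize}
\item[(a)] $\|\tilde H-SHS\|_F\le1/N$ and $\|SH(I+D)^{-1/2}\|\le2$;
\item[(b)] $\pm\tilde H\preceq(1+8\eta)I+(D\wedge1)$, and so $\|\tilde H\|\le3$;
\item[(c)] $\|\Phi^\top\tilde H\Phi'\|_F^2\le C\chi$ for all $\Phi,\Phi'\in\mathcal F$.
\end{itemize}
\end{lemma}

\begin{proof}
Chernoff's bound gives $\mathbb P(S_{ii}=0)\le e^{-cN}$. Since $\tilde H-SHS=S\Theta S-\Theta$, it follows that $\E\|\tilde H-SHS\|_F^2\le8Ne^{-cN}$. By Cauchy--Schwarz applied to each degree, also $\E\sum_{i,j}|Y_{ij}-\tilde Y_{ij}|\le Cne^{-cN}$. So with probability at least $1-C/N$,
\begin{equation}\label{eq:trim}
\|\tilde H-SHS\|_F\le1/N,\qquad\sum_{i,j}|H_{ij}-\tilde H_{ij}|\le n/N .
\end{equation}

By \cite[Theorem 2.5]{BBK}, the nonbacktracking matrix of $H$ has spectral radius below $1+\eta$, except with probability $Cn^{3-c(q\wedge n^{1/13})\log(1+\eta)}\le C/N$. In that case the Ihara--Bass formula \cite[Lemma 4.1]{BBK} shows that for every $t\ge1+\eta$ the symmetric matrix with
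\[
\text{diagonal entries }\ t+\sum_j\frac{tH_{ij}^2}{t^2-H_{ij}^2},\qquad
\text{off-diagonal entries }\ -H_{ij}-\frac{H_{ij}^3}{t^2-H_{ij}^2}
\]
is nonsingular. It is positive definite for large $t$, and hence by continuity at $t=1+\eta$. As $|H_{ij}|\le\eta$, the denominators there are at least $t$. By diagonal dominance, the cubic terms form a matrix between $-\eta D$ and $\eta D$. The same argument applies to $-H$, so
\begin{equation}\label{eq:bethe}
\pm H\preceq(1+\eta)(I+D).
\end{equation}

We claim that $D_{ii}\le1+4\eta$ whenever $S_{ii}=1$. If $\rho\le\eta$, this holds because $q^2D_{ii}\le\sum_jA_{ij}+n\rho^2\le(1+2\eta)N$ and $\sigma^2\ge1-\eta$. If $\rho>\eta$, then $D_{ii}$ is a sum of independent variables in $[0,C/n]$ with mean at most one, so the claim fails with probability at most $ne^{-cn}$. The claim, \eqref{eq:trim} and \eqref{eq:bethe} give (a) and (b).

For (c), fix $\Phi,\Phi'$. The matrix $\Phi^\top H\Phi'$ is a sum over $i<j$ of independent centered terms, each of Frobenius norm at most $2|H_{ij}|/s\le2/(qs)$. Thus $\E\|\Phi^\top H\Phi'\|_F^2\le2k^2/n$. Since $\|\Phi\|,\|\Phi'\|\le1$, its inner product with any matrix of unit Frobenius norm has variance at most $2/n$. Talagrand's inequality \cite{Bou} gives, with probability at least $1-e^{-x}$,
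\[
\|\Phi^\top H\Phi'\|_F\le C\big(k/\sqrt n+\sqrt{x/n}+x/(qs)\big).
\]
Take $x=3n\log(k+1)$ and a union bound over the at most $(k+1)^{2n}$ pairs. The right side is then at most $C\sqrt\chi$. By \eqref{eq:trim}, replacing $H$ with $\tilde H$ adds at most $n/(Ns)\le1$.
\end{proof}

For a walk $w$, let $H_w$ be the product of the entries of $H$ along $w$. Let $H^{(\ell)}_{ij}$ be the sum of $H_w$ over self-avoiding walks of length $\ell$ from $i$ to $j$, with $H^{(0)}=I$. The second lemma will supply approximate eigenvectors.

\begin{lemma}\label{lem:walk}
Let $X$ be a fixed matrix with $n$ rows, and let $\Gamma$ be a fixed diagonal matrix with $\|\Gamma\|\le1/(1+\delta)$. Put $W=\sum_{\ell\ge0}H^{(\ell)}X\Gamma^\ell$.
\begin{itemize}
\item[(a)] For every fixed $Q$, $\E\|Q(W-X)\|_F^2\le C\|Q\|_F^2\|X\|_F^2/n$. In particular $\E\|W\|_F^2\le C\|X\|_F^2$.
\item[(b)] $HW\Gamma=W-X+\bar DW\Gamma^2+E$, where $\E\|E\|_F^2\le C\|X\|_F^2/N$.
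\item[(c)] Suppose that $\|X\|_F^2\le r$ and $\max_i\|X_i\|^2\le k/n$. Let $\Delta$ be any random diagonal matrix, possibly dependent on $H$, with $\frac1n\sum_i\E|\Delta_{ii}|^{4/\delta}\le\zeta$. Then $\E\|\Delta W\|_F^2\le Cr^{1-\delta}(k^2\zeta)^{\delta/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Products of entries of $H$ over different edge sets are orthogonal, and a product over $h$ distinct edges has second moment at most $n^{-h}$.

(a) A path has two orientations, and at most $n^{\ell-1}$ walks of length $\ell$ join two given vertices. Hence $\E(y^\top H^{(\ell)}x)^2\le2\|x\|^2\|y\|^2/n$ for $\ell\ge1$. Sum over the rows of $Q$ and the columns of $X$, and apply Minkowski's inequality in $\ell$.

(b) We have $E=\sum_{\ell\ge1}E_\ell X\Gamma^{\ell+1}$, where $E_\ell=HH^{(\ell)}-H^{(\ell+1)}-\bar DH^{(\ell-1)}$. For a vector $x$, write $x_w$ for its value at the last vertex of $w$. The entry $(HH^{(\ell)}x)_i$ is a sum over walks $(i,j_0,\dots,j_\ell)$ with distinct $j_0,\dots,j_\ell$. Those that do not return to $i$ give $(H^{(\ell+1)}x)_i$. Those with $j_1=i$ give $\sum_wH_wx_w\sum_{j\notin w}H_{ij}^2$, where $w$ runs over self-avoiding walks of length $\ell-1$ from $i$. For Bernoulli entries, $H_{ij}^2=v_{ij}+c_{ij}H_{ij}$ with $c_{ij}=(1-2\rho M_{ij})/q$. Thus
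\[
(E_\ell x)_i=\sum_w\sum_{j\notin w}c_{ij}H_{ij}H_wx_w-\sum_w\Big(\sum_{j\in w}v_{ij}\Big)H_wx_w+\sum_{w'}H_{w'}x_{w'},
\]
where $w'$ runs over the walks with $j_h=i$ for some $h\ge2$. In each of the three sums no edge is repeated within a term, and for fixed $i$ each edge set occurs at most twice. The terms have $\ell$, $\ell-1$ and $\ell+1$ edges respectively. With the last vertex fixed and $i$ free, they number at most $n^\ell$, $n^{\ell-1}$ and $\ell n^\ell$. Therefore
\[
\E\|E_\ell x\|^2\le C\big(q^{-2}+\ell^2n^{-2}+\ell/n\big)\|x\|^2\le C\ell^2\|x\|^2/N .
\]
Minkowski's inequality gives (b).

(c) For a random matrix $V$ let $[V]_p=(\frac1n\sum_i\E\|V_i\|^p)^{1/p}$. By the proof of (a), $[H^{(\ell)}X]_2^2\le2r/n$. Next, $(H^{(\ell)}X)_i=\sum_jH_{ij}a_j$, where $a_j$ is row $j$ of $H^{(\ell-1)}X$ computed after setting row and column $i$ of $H$ to zero. The $a_j$ are independent of row $i$ of $H$. Conditionally on them,
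\[
\E\Big\|\sum_jH_{ij}a_j\Big\|^4\le3\Big(\frac1n\sum_j\|a_j\|^2\Big)^2+\frac1{nq^2}\sum_j\|a_j\|^4\le\frac4n\sum_j\|a_j\|^4 .
\]
Induction on $\ell$ yields $[H^{(\ell)}X]_4^4\le4^\ell(k/n)^2$. Let $1/p=1/2-\delta/4$. Interpolation gives
\[
[H^{(\ell)}X]_p\le[H^{(\ell)}X]_2^{1-\delta}[H^{(\ell)}X]_4^{\delta}\le C2^{\ell\delta/2}(r^{1-\delta}k^\delta/n)^{1/2}.
\]
Since $2^{\delta/2}<1+\delta$, we get $[W]_p^2\le Cr^{1-\delta}k^\delta/n$. By H\"older's inequality, $\E\|\Delta W\|_F^2\le n\zeta^{\delta/2}[W]_p^2$.
\end{proof}

From now on, let $U$ have as columns the $u_i$ with $|\theta_i|>1+\delta$, and let $\Gamma$ be diagonal with the corresponding entries $1/\theta_i$. Since $U=\Psi U$, we have $\|(I-\Pi)U\|_F^2\le\beta$. Write $\E_\cE[\,\cdot\,]=\E[\,\cdot\,\one_\cE]$ and
\[
\bar\chi=\chi+r^{1-\delta/2}\chi^{\delta/2}.
\]
The third lemma says that the columns of $Z$ span $U$, up to an error that $\Psi$ nearly annihilates.

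\begin{lemma}\label{lem:outlier}
We have $\|Z\|\le1$, and $\|Z\|_F^2\le Cr$ on $\cE$. There is a random matrix $B$ with $\E\|B\|_F^2\le Cr$ and $\E_\cE\|\Psi(ZB-U)\|_F^2\le C\bar\chi$.
\end{lemma}

\begin{proof}
Let $\iota$ embed $\R^n$ as block $0$, so that $Z=\iota^\top P$ and $\|Z\|\le1$.

\emph{The number of outliers.} The map $t\mapsto t^2\wedge1$ is $2$-Lipschitz. So on $\cE$, by \eqref{eq:svt},
\begin{equation}\label{eq:Dhat}
\|\hat D-(D\wedge1)\|_F^2\le4\|\SVT_6(\tilde Y)-\Theta\|_F^2\le Cr .
\end{equation}
For a block vector $(y_0,\dots,y_n)$ we have $2|y_0^\top\Omega y_1|\le y_0^\top(I-\hat D)y_0+\|y_1\|^2$ and $2|y_h^\top y_{h+1}|\le\|y_h\|^2+\|y_{h+1}\|^2$. Lemma~\ref{lem:noise}(b) then gives
\[
\pm J\preceq(2+8\eta)I+\iota\big(\pm\Theta+(D\wedge1)-\hat D\big)\iota^\top .
\]
The last matrix has $\cR\le Cr$, and $\delta^2/4-8\eta\ge\delta^2/8$. Hence $\|Z\|_F^2\le\rank P\le Cr$.

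\emph{Approximate eigenvectors.} Define $W$ by Lemma~\ref{lem:walk} with $X=\Pi U$. Note that $\|X\|_F^2\le r$ and $\|X_i\|^2\le\Pi_{ii}\le k/n$. Let $B$ have blocks $W,\Omega W\Gamma,\dots,\Omega W\Gamma^n$. By Lemma~\ref{lem:walk}(a) and \eqref{eq:r}, we have $\E\|B\|_F^2\le Cr$ and
\begin{equation}\label{eq:PsiW}
\E\|\Psi(W-U)\|_F^2\le2\beta+Cr^2/n\le C\chi .
\end{equation}
Consider $\Xi=JB\Gamma-B(I+\Gamma^2)$. Its blocks $1,\dots,n-1$ vanish. Block $n$ is $-\Omega W\Gamma^{n+2}$, whose expected squared norm is at most $Cr(1+\delta)^{-2n}\le C$. Block $0$ is $\tilde YW\Gamma-W-\hat DW\Gamma^2$. By Lemma~\ref{lem:walk}(b) and $\Theta U\Gamma=U$, it equals $\Theta(W-U)\Gamma+\Xi'$, where
\begin{align*}
\Xi'={}&(U-X)+(I-S)X+SE+(\tilde H-SHS)W\Gamma\\
&+(\bar D-\hat D)W\Gamma^2-(I-S)(W+\bar DW\Gamma^2)-SH(I-S)W\Gamma .
\end{align*}
The four terms in the first line have $\E_\cE\|\cdot\|_F^2$ at most $\beta$, $re^{-cN}$, $Cr/N$ and $Cr/N^2$. Each of these is at most $C\chi$. By Lemma~\ref{lem:noise}(a), on $\cE$ the second line has Frobenius norm at most $\|\Delta W\|_F+4\|\Delta'W\|_F$, where
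\[
\Delta=(\bar D-\hat D)\one_\cE,\qquad\Delta'=(I+D)^{1/2}(I-S).
\]
Both matrices satisfy the hypothesis of Lemma~\ref{lem:walk}(c) with $\zeta=Cr/N$. For $\Delta$, use $|\Delta_{ii}|\le1$, \eqref{eq:Dhat}, and $\E((D_{ii}\wedge1)-\bar D_{ii})^2\le\operatorname{Var}D_{ii}\le q^{-2}$. For $\Delta'$, use Cauchy--Schwarz with $\E e^{D_{ii}}\le e^{e-1}$ and $\mathbb P(S_{ii}=0)\le e^{-cN}$. Since $k^2/N\le C\chi$, we conclude that $\E_\cE\|\Xi'\|_F^2\le C\bar\chi$.

On $\cE$ we have $\|J-\iota\Theta\iota^\top\|\le5$ and $\|(I-P)J\|\le3$, so $\|(I-P)\iota\Theta\|\le8$. Splitting a vector $x$ according to whether $|\theta_i|>1$ gives $\|(I-P)\iota\Theta x\|\le9\|\Psi x\|$. With \eqref{eq:PsiW}, this shows that $\E_\cE\|(I-P)\Xi\|_F^2\le C\bar\chi$.

\emph{Conclusion.} Let $b$ be the column of $B$ that belongs to an eigenvalue $\theta$, and put $z=\theta+1/\theta$. The corresponding column of $\Xi$ is $\theta^{-1}(J-z)b$. Now $|z|-2=(|\theta|-1)^2/|\theta|\ge\delta^2/2$, and so
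\[
|z|-(2+\delta^2/4)\ge(|z|-2)/2\ge\delta^2|\theta|/8 .
\]
Hence $\|(I-P)B\|_F\le8\delta^{-2}\|(I-P)\Xi\|_F$. The identity $ZB=W-\iota^\top(I-P)B$ and \eqref{eq:PsiW} finish the proof.
\end{proof}

The last lemma is the guarantee of Algorithm~\ref{alg:smooth}.

\begin{lemma}\label{lem:smooth}
For any fixed input $Z$, the output $G=\Smooth(Z)$ satisfies $0\preceq G\preceq I$ and
\[
\E\|\Pi(I-G)Z\|_F^2\le8\|Z\|_F^2/\sqrt T .
\]
On $\cE$, any two possible outputs $G,G'$, for any inputs, satisfy $\|G\tilde HG'\|_F+\|\Pi\tilde HG'\|_F\le CT\sqrt\chi$.
\end{lemma}

\begin{proof}
Each set $V$ that defines $\Pi$ has size at least $s$. Choose in it $\lfloor|V|/s\rfloor\ge|V|/(2s)$ disjoint subsets of size exactly $s$, uniformly at random. In total there are at most $k$ subsets, so they define a random $\Phi^*\in\mathcal F$. The inequality $\E xx^\top\succeq(\E x)(\E x)^\top$ gives
\begin{equation}\label{eq:dom}
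\Pi\preceq2\,\E\,\Phi^*\Phi^{*\top}.
\end{equation}
An output $G=\Sigma_t(I+\Sigma_t)^{-1}$ satisfies $0\preceq G\preceq I$ and $G^2\preceq\Sigma_t=\sum_{u<t}\Phi_u\Phi_u^\top$. The quantity $\|G\tilde HG'\|_F^2=\tr(G^2\tilde HG'^2\tilde H)$ is monotone in $G^2$ and in $G'^2$. So the last claim follows from \eqref{eq:dom} and Lemma~\ref{lem:noise}(c).

Now condition on the rounds before round $t$, and let $\mathrm{val}$ be the maximum in Step 4. Fix $\Phi^*$. Each of its subsets $V'$ contains some $j_a$ with probability at least $1-(1-s/n)^k\ge1/2$, and the first such $j_a$ is uniform on $V'$. Assigning each such $V'$ to that $j_a$ is feasible. The expected contribution of $V'$ is at least $\frac1{2s}\|\sum_{i\in V'}R_i\|^2$. Thus $\E\,\mathrm{val}\ge\frac12\|\Phi^{*\top}R\|_F^2$. Averaging over $\Phi^*$ gives $\E\,\mathrm{val}\ge\frac14\|\Pi R\|_F^2$.

On the other hand, $\mathrm{val}\le\|\Phi_t^\top R\|_F(s\sum_a\|R_{j_a}\|^2)^{1/2}$, and $\E\,s\sum_a\|R_{j_a}\|^2\le2\|R\|_F^2\le2\|Z\|_F^2$. By Cauchy--Schwarz,
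\[
\|\Pi R\|_F^4\le32\|Z\|_F^2\,\E\|\Phi_t^\top R\|_F^2 .
\]
The potential $\tr Z^\top(I+\Sigma_t)^{-1}Z$ starts at $\|Z\|_F^2$ and stays nonnegative. By the Woodbury identity, round $t$ decreases it by
\[
\tr R^\top\Phi_t\big(I+\Phi_t^\top(I+\Sigma_t)^{-1}\Phi_t\big)^{-1}\Phi_t^\top R\ge\tfrac12\|\Phi_t^\top R\|_F^2 .
\]
Therefore $\sum_{t<T}\E\|\Pi(I+\Sigma_t)^{-1}Z\|_F^4\le64\|Z\|_F^4$. Divide by $T$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We work on $\cE$, and first show that $G$ nearly fixes $U$. Let $\Theta'=\Theta-\SVT_\Lambda(\Theta)$, and let $r_0\le\cR(\Theta/\Lambda)$ be the number of $i$ with $|\theta_i|>\Lambda$. Note that $\|\Theta'x\|\le\Lambda\|\Psi x\|$ for all $x$. By Weyl's inequality, $\SVT_{2\Lambda}(\tilde Y)$ has rank at most $r_0$. So $Y'-\Theta'-\tilde H$ has rank at most $2r_0$.

Take $B$ from Lemma~\ref{lem:outlier}. Let $O$ project onto the right singular vectors of $B\Gamma$ with singular values at most $\Lambda$, and put $B'=B\Gamma O$. Then $\|B'\|\le\Lambda$ and $\rank(I-O)\le\|B\|_F^2/\Lambda^2$. We have
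\[
\Theta'G_1ZB'=\Theta'U\Gamma O+\Theta'(ZB-U)\Gamma O-\Theta'(I-G_1)ZB',
\]
and $\Theta'U\Gamma-U$ has rank at most $r_0$. Hence, up to a matrix of rank at most $3r_0+\|B\|_F^2/\Lambda^2$, the matrix $U^\top(I-G)U$ equals
\[
\Upsilon=U^\top(I-G)\Big[Y'G_1ZB'-\tilde HG_1ZB'-\Theta'(ZB-U)\Gamma O+\Theta'(I-G_1)ZB'\Big].
\]
Recall that $\|Y'\|\le2\Lambda$, and that $(I-\Pi)U$ and $(I-\Pi)\Psi$ have Frobenius norm at most $\sqrt\beta$. So the four terms of $\Upsilon$ have Frobenius norms at most, in order,
\begin{gather*}
\Lambda\|\Pi(I-G)Y'G_1Z\|_F+2\Lambda^2\sqrt\beta,\qquad
\Lambda\big(3\sqrt\beta+\|\Pi\tilde HG_1\|_F+\|G\tilde HG_1\|_F\big),\\
\Lambda\|\Psi(ZB-U)\|_F,\qquad
\Lambda^2\big(\|\Pi(I-G_1)Z\|_F+\sqrt\beta\big).
\end{gather*}
Apply Lemma~\ref{lem:outlier}, and apply Lemma~\ref{lem:smooth} conditionally on each input. Since $T=\Lambda^{20}$,
\[
\E_\cE\|\Upsilon\|_F^2\le C\big(r\Lambda^{-6}+\Lambda^{42}\chi+\Lambda^2\bar\chi\big).
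\]
Let $m_0$ be the number of eigenvalues of $U^\top(I-G)U$ above $\Lambda^{-2}$. Then $m_0\le3r_0+\|B\|_F^2/\Lambda^2+\Lambda^4\|\Upsilon\|_F^2$. The weighted arithmetic--geometric mean inequality gives $\Lambda^6r^{1-\delta/2}\chi^{\delta/2}\le r/\Lambda^2+\Lambda^{16/\delta}\chi$. Also $r/\Lambda^2\le1+\cR(\Theta/\Lambda)$. Therefore
\begin{equation}\label{eq:m0}
\E_\cE\,m_0\le C\big(\cR(\Theta/\Lambda)+\Lambda^{46/\delta}\chi\big).
\end{equation}
Since $(I-G)^2\preceq I-G$, the matrix $(I-G)U$ is the sum of a matrix of rank at most $m_0$ and one of spectral norm at most $1/\Lambda$.

Now split $\Theta=\Theta_{\le}+\Theta_>$ with $\Theta_>=U\Gamma^{-1}U^\top$, and put
\[
R_\le=\Theta_\le-G\Theta_\le G,\qquad R_>=\Theta_>-G\Theta_>G=(I-G)\Theta_>+G\Theta_>(I-G).
\]
By the decomposition of $(I-G)U$, we have $\cR(R_>)\le4(m_0+\cR(\Theta/\Lambda))$. In an eigenbasis of $G$, the map $X\mapsto X-GXG$ multiplies each entry by a number in $[0,1]$. So $\|R_\le\|_F\le\|\Theta_\le\|_F$. Moreover,
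\[
\tilde Y-G\tilde YG-R_>=R_\le+\tilde H-G\tilde HG
\]
has spectral norm at most $10$. Finally,
\[
\hat\Theta-\Theta=-R_\le+G\tilde HG+\big(\SVT_{20}(\tilde Y-G\tilde YG)-R_>\big).
\]
Thus \eqref{eq:svt} and Lemma~\ref{lem:smooth} give
\[
\|\hat\Theta-\Theta\|_F^2\le(1+\delta)\|\Theta_\le\|_F^2+C\big(\Lambda^{40}\chi+m_0+\cR(\Theta/\Lambda)\big).
\]
Multiply by $\tau^2$ and use \eqref{eq:m0}. We have $\tau^2\|\Theta_\le\|_F^2=\Tail_\delta(M)$, and $\tau^2\cR(\Theta/\Lambda)$ is at most the minimum in the theorem. Clipping and zeroing the diagonal do not increase the error, and $\cE^c$ contributes at most $C/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Constants may now depend on $\alpha,L,d,\delta$, and we may assume that $N$ is large. The main task is to show that $\E\beta_k\le CN^{\gamma-c}$.

Divide $[0,1)^d$ into $m^d$ equal cubes, called cells. Let $\mathcal V_m$ be the space of functions that are polynomials of degree less than $\alpha$ on each cell. Write its dimension as $C_0m^d$, and let $P_m$ be the orthogonal projection onto it in $L^2(dx)$. By \cite[Lemmas 3 and 4]{Xu}, the second of which comes from \cite{BS}, a H\"older function is within $Lm^{-\alpha}$ of $\mathcal V_m$ uniformly, and $\|(I-P_m)g\|_2\le Cm^{-\alpha}|g|_\alpha$.

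It follows that there is a matrix $\Theta_m$, with columns in $\mathbf V_m=\{(g(x_i))_{i\le n}:g\in\mathcal V_m\}$, such that
\begin{equation}\label{eq:approx}
\E\|\Theta-\Theta_m\|_F^2\le C(Nm^{-2\alpha}+1).
\end{equation}
In the H\"older case, approximate each $f(\cdot,x_j)$. Then every row of $\Theta-\Theta_m$ has squared norm at most $C(Nm^{-2\alpha}+1)/n$. In the Sobolev case, let $F$ be the integral operator with kernel $f$, let $f_m$ be the kernel of $P_mFP_m$, and put $(\Theta_m)_{ij}=f_m(x_i,x_j)/(n\tau)$. By symmetry $\|f-f_m\|_2\le Cm^{-\alpha}$. Also $|f_m|\le C$, since $P_m$ is bounded on $L^\infty$ uniformly in $m$; this controls the diagonal. Optimizing over $m$ in \eqref{eq:approx} gives
\begin{equation}\label{eq:Rlambda}
\E\,\cR(\Theta/\Lambda)\le C\big(1+(N/\Lambda^2)^\gamma\big).
\end{equation}

Let $a=(1+3\gamma)/4$ and $c_1=(a-\gamma)/(2C_0+d+3)$. Fix $h=\lceil N^{c_1}\rceil$ and $m=\lceil(hN^\gamma)^{1/d}\rceil$, and let $\mathbf P$ project onto $\mathbf V_m$. We can write $\Psi=\Theta Q$ with $\|Q\|\le1$, so $\|(I-\mathbf P)\Psi\|_F\le\|\Theta-\Theta_m\|_F$. Consider a projection $\Pi$ whose sets cover all vertices outside a set $\mathcal I$, and let $S'$ be the coordinate projection onto the covered vertices. Writing $\Psi_{\mathcal I}$ for the rows in $\mathcal I$, we get
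\begin{equation}\label{eq:beta}
\|(I-\Pi)\Psi\|_F^2\le\|\Psi_{\mathcal I}\|_F^2+2\|\Theta-\Theta_m\|_F^2+2\|(S'-\Pi)\mathbf P\|_F^2 .
\end{equation}
The middle term has expectation at most $C(N^\gamma h^{-2\alpha/d}+1)$. We now choose $\Pi$.

\emph{H\"older case.} Consider a cell that contains $n'\ge1$ labels. Take an orthonormal basis of the restriction of $\mathbf V_m$ to these vertices, and let $b_i\in\R^{C_0}$ be its rows, padded with zeros if necessary. Then $\sum_i\|b_i\|^2\le C_0$. Put into $\mathcal I$ the vertices with $\sqrt{n'}\|b_i\|>h$; there are at most $C_0n'/h^2$ of them. Group the others according to the cube of a grid of side $1/h$ that contains $\sqrt{n'}b_i$. This makes at most $(3h^2)^{C_0}$ groups per cell. Move the groups of size less than $n/k$ into $\mathcal I$, and let the remaining groups define $\Pi$. Then
\[
\frac{|\mathcal I|}n\le\frac{C_0}{h^2}+\frac{m^d(3h^2)^{C_0}}k\le\frac C{h^2},\qquad
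\|(S'-\Pi)\mathbf P\|_F^2\le\frac{C_0m^d}{h^2}\le\frac{CN^\gamma}h .
\]
Since $\Psi_{\mathcal I}=\Theta_{\mathcal I}Q$ has spectral norm at most one, the rowwise form of \eqref{eq:approx} gives
\[
\|\Psi_{\mathcal I}\|_F^2=\cR(\Psi_{\mathcal I})\le\cR(\Theta_{\mathcal I})\le C\min_{m'\ge1}\big(m'^d+Nh^{-2}m'^{-2\alpha}\big)\le C\big(1+(N/h^2)^\gamma\big).
\]

\emph{Sobolev case.} Group the vertices by the small cubes of side $1/(hm)$, and take $\mathcal I=\emptyset$. By Chernoff's bound, every group has size within a factor $1\pm1/h$ of $n(hm)^{-d}$, except with probability $2ne^{-cn^{1-a}}$. This event is negligible because $\beta_k\le\cR(\Theta)\le n$. Outside it, all groups have size at least $n/k$.

For $g\in\mathcal V_m$, let $\bar g$ be its average on each small cube. All norms on polynomials of bounded degree are equivalent, so on each cell $|g-\bar g|^2\le Ch^{-2}m^d\int_{\rm cell}g^2$. Let $\mathsf Eg=n^{-1/2}(g(x_i))_{i\le n}$. Then $\|g-\bar g\|_2$ and $\|\mathsf E(g-\bar g)\|$ are at most $C\|g\|_2/h$. Also $\|\mathsf E\bar g\|^2$ is within a factor $1\pm1/h$ of $\|\bar g\|_2^2$. Hence
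\begin{equation}\label{eq:iso}
\|\mathsf Eg\|=(1+O(1/h))\|g\|_2\qquad\text{for all }g\in\mathcal V_m .
\end{equation}
Since $\Pi\mathsf E\bar g=\mathsf E\bar g$, we also get $\|(I-\Pi)\mathbf P\|\le C/h$. So again $\|(I-\Pi)\mathbf P\|_F^2\le CN^\gamma/h$.

In both cases \eqref{eq:beta} gives $\E\beta_k\le CN^{\gamma-c}$. Since $2a-1<\gamma$, it follows that $\E\chi_k\le CN^{\gamma-c_2}$ for some $c_2\in(0,\gamma)$. Take $c_0=\delta c_2/92$, so that $\Lambda^{46/\delta}\le CN^{c_2/2}$. Apply Theorem~\ref{thm:oracle} conditionally on the labels, and use \eqref{eq:Rlambda} for its middle term. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}

The symbol $\omega$ is continuous, even, positive away from zero, and homogeneous of degree $2\alpha$. Hence
\begin{equation}\label{eq:vol}
\int_{\omega\le t}d\xi=v_\alpha t^{d/(2\alpha)},\qquad\int_{\omega\le t}\omega\,d\xi=\gamma v_\alpha t^{1+d/(2\alpha)},\qquad
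\frac{R^*}{\tau^2}=v_\alpha^{1-\gamma}\Big(\frac{L^2}{\gamma\tau^2}\Big)^\gamma .
\end{equation}
The next lemma adapts the eigenvalue argument of Li and Yau \cite{LY}.

\begin{lemma}\label{lem:sob}
As $N\to\infty$, $\cR(F/\tau)\le(1+o(1))R^*/\tau^2$, uniformly over $f\in\cS(\alpha,L)$.
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the nonzero eigenvalues of $F$, with orthonormal eigenfunctions $\phi_j$. Put $w_j=1\wedge(\lambda_j/\tau)^2$, so that $\cR(F/\tau)=\sum_jw_j$. Since $\lambda_j\phi_j=\int f(\cdot,y)\phi_j(y)\,dy$ and $|\cdot|_\alpha$ is a Hilbert seminorm, Bessel's inequality gives
\[
\sum_jw_j|\phi_j|_\alpha^2\le L^2/\tau^2 .
\]
Let $m\ge1$ be arbitrary and let $\mathcal B$ be a union of $b$ cells of side $1/m$. Splitting $\phi_j$ into $P_m\phi_j$ and $(I-P_m)\phi_j$ gives
\begin{equation}\label{eq:mass}
\sum_jw_j\int_{\mathcal B}\phi_j^2\le C(b+Nm^{-2\alpha}).
\end{equation}
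In particular $\sum_jw_j\le CN^\gamma$.

Fix a small $\epsilon>0$. Let $\zeta$ be a smooth function with values in $[0,1]$, compactly supported in the open cube, and equal to one at distance at least $\epsilon$ from the boundary. Apply \eqref{eq:mass} with $m^d\asymp N^\gamma/\sqrt\epsilon$ to the cells that meet $\{\zeta\ne1\}$. For large $N$ there are $O(\epsilon m^d)$ of them, so
\begin{equation}\label{eq:boundary}
\sum_jw_j\le\sum_jw_j\|\zeta\phi_j\|_2^2+C(\epsilon^{1/2}+\epsilon^{\alpha/d})N^\gamma .
\end{equation}

By Leibniz's rule, the seminorm of $\zeta g$ on $\R^d$ is at most $|g|_\alpha+C_\epsilon\sum_{|\kappa|<\alpha}\|\partial^\kappa g\|_2$. For noninteger $\alpha$, this uses the bound $|\zeta(x)u(x)-\zeta(x')u(x')|\le|u(x)-u(x')|+C_\epsilon\|x-x'\||u(x')|$ for the top derivatives $u$, and the positive distance from the support of $\zeta$ to the boundary. The standard interpolation inequality bounds $\sum_{|\kappa|<\alpha}\|\partial^\kappa g\|_2$ by $\epsilon'|g|_\alpha+C_{\epsilon'}\|g\|_2$ for any $\epsilon'>0$. By Plancherel's theorem, therefore,
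\[
\int\omega\,|\widehat{\zeta g}|^2\le(1+\epsilon)|g|_\alpha^2+C_\epsilon\|g\|_2^2 .
\]

Let $\varrho(\xi)=\sum_jw_j|\widehat{\zeta\phi_j}(\xi)|^2$. Bessel's inequality gives $\varrho\le\|\zeta\|_2^2\le1$. The last display gives $\int\omega\varrho\le(1+\epsilon)L^2/\tau^2+C_\epsilon N^\gamma$. Among functions with values in $[0,1]$ and a given integral, $\int\omega\varrho$ is smallest for the indicator of a set $\{\omega\le t\}$. So by \eqref{eq:vol},
\[
\sum_jw_j\|\zeta\phi_j\|_2^2=\int\varrho\le v_\alpha^{1-\gamma}\Big(\frac1\gamma\int\omega\varrho\Big)^\gamma\le(1+\epsilon+o(1))\frac{R^*}{\tau^2}.
\]
Insert this in \eqref{eq:boundary}, note that $R^*/\tau^2\asymp N^\gamma$, and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Take $h$ and $m$ as in the proof of Theorem~\ref{thm:smooth}. With $\mathsf E$ restricted to $\mathcal V_m$, we have $\Theta_m=\mathsf EP_m(F/\tau)P_m\mathsf E^*$. Outside the negligible event, \eqref{eq:iso} gives $\cR(\Theta_m)\le(1+o(1))\cR(F/\tau)$. By \eqref{eq:approx}, $\E\|\Theta-\Theta_m\|_F^2=o(N^\gamma)$. Subadditivity of $\sqrt{\cR}$ and Lemma~\ref{lem:sob} yield $\E\cR(\Theta)\le(1+o(1))R^*/\tau^2$. Since $\Tail_\delta(M)\le(1+\delta)^2\tau^2\cR(\Theta)$, the bound follows from Theorem~\ref{thm:smooth}. The last assertion follows by a diagonal argument. The exponent of the running time stays bounded because $c_0\le1$.
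\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The hard graphons have a flat spectrum. They are graph analogues of multi-frequency synchronization, whose low-degree hardness is studied in \cite{KBK,Li}.

\begin{lemma}\label{lem:hard}
Let $N$ be large and let $\theta$ lie in a fixed compact subset of $(0,\infty)$. There is a graphon in $\cS(\alpha,L)$ of the form
\[
f(x,y)=p_0+\theta\tau K(x-y),\qquad K(x)=\sum_{\xi\in\mathcal Z}\varepsilon_\xi e^{2\pi i\xi\cdot x},
\]
where $p_0\in[1/2,1]$, $\mathcal Z=-\mathcal Z\subset\mathbb Z^d\setminus\{0\}$ and $\varepsilon_\xi=\varepsilon_{-\xi}\in\{\pm1\}$, such that
\[
r:=|\mathcal Z|=(1+o(1))\theta^{-2\gamma}R^*/\tau^2\qquad\text{and}\qquad f(1-\rho f)\ge\sigma^2(1-8/\log N).
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z=\{\xi\in\mathbb Z^d\setminus\{0\}:\omega(\xi)\le t\}$. Parseval's identity in $y$ gives $\int|f(\cdot,y)|_\alpha^2dy\le\theta^2\tau^2\sum_{\mathcal Z}\omega(\xi)$. As $t\to\infty$, the lattice sums are asymptotic to the integrals in \eqref{eq:vol}. So we can choose $t$ such that this bound is at most $L^2$ and $r$ has the stated size.

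For random signs, Hoeffding's inequality on a grid of mesh $r^{-C}$, together with the bound $\|\nabla K\|_\infty\le Cr^{1+1/d}$, gives $\|K\|_\infty\le C\sqrt{r\log r}$ with positive probability. Fix such signs. Since $\gamma<1$, we have $\theta\tau\|K\|_\infty\le1/\log N$. Put $p_0=(1-1/\log N)\wedge(2\rho)^{-1}$. Then $f$ takes values in $[0,1]$, within $2/\log N$ of the maximizer of $u\mapsto u(1-\rho u)$ on $[0,1]$. This map is $1$-Lipschitz and $\sigma^2\ge1/4$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the cumulant bound of Schramm and Wein \cite{SW}, and include its short derivation. Take $f$ from Lemma~\ref{lem:hard} with $\theta^2=1-8/\log N$, and let $\lambda=\theta\tau$. For a pair $e=\{i,j\}$ put $K_e=K(x_i-x_j)$ and $p_e=\rho M_{ij}$. Then $\E K_e^2=r$ and $p_e(1-p_e)\ge n\rho^2\lambda^2$.

For an edge set $E$, let $\kappa_E$ be the joint cumulant of $K_{12}$ and $(K_e)_{e\in E}$. Define
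\[
\Upsilon=\sum_{|E|\le\ell_n}(\rho\lambda)^{|E|}\kappa_E\prod_{e\in E}\frac{A_e-p_e}{p_e(1-p_e)} .
\]
Let $g=\prod_{e\in E}(A_e-\rho p_0)$ with $|E|\le\ell_n$. Conditioning on the labels and using the moment--cumulant formula gives
\[
\E[g\Upsilon]=(\rho\lambda)^{|E|}\sum_{E'\subseteq E}\kappa_{E'}\,\E\prod_{e\in E\setminus E'}K_e=\E[gK_{12}].
\]
By linearity this holds for every polynomial $g$ of degree at most $\ell_n$. Hence $\E(g-K_{12})^2\ge r-\E\Upsilon^2$. The terms of $\Upsilon$ are orthogonal, so $\E\Upsilon^2\le\sum_{|E|\le\ell_n}n^{-|E|}\kappa_E^2$.

Let $E^+$ be the multigraph formed by $E$ and an extra edge $\{1,2\}$, and let $b$ be its cycle rank. By independence of the labels, $\kappa_E=0$ unless $E^+$ is connected. Summing over partitions $\pi$ of the edges of $E^+$, we have
\[
\kappa_E=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{E'\in\pi}\E\prod_{e\in E'}K_e .
\]
Each moment on the right is a signed count of flows on $E'$ with values in $\mathcal Z$. It vanishes if $E'$ has a vertex of degree one. Its modulus is at most $r^{b'}$, where $b'$ is the cycle rank of $E'$. The cycle ranks of the parts sum to at most $b$, so a contributing partition has at most $b$ parts. If one exists, then $E^+$ has minimum degree at least two, and edges that meet at a vertex of degree two lie in the same part. This rule merges the edges into at most $3b$ classes. These classes have at most $b^{3b}$ ordered partitions into at most $b$ parts. Therefore $|\kappa_E|\le(b^3r)^b$.

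We next count the sets $E$ with $\kappa_E\ne0$, $|E|=\ell$ and a given $b$. Here $1\le b\le\ell$, and $E^+$ has $\ell+2-b$ vertices. List them in depth-first order, starting from $1$ along the extra edge. There are at most $n^{\ell-b}$ lists. The parent of a vertex is its predecessor in the list, unless that predecessor is a leaf of the search tree. Every leaf meets one of the $b$ edges outside the tree, so there are at most $2b$ exceptions. Specifying the exceptional tree edges and the $b$ other edges by positions in the list leaves at most $(\ell+1)^{6b}$ choices. Thus
\[
\E\Upsilon^2\le\ell_n\sum_{b\ge1}\Big(\frac{(\ell_n+1)^{12}r^2}n\Big)^b=o(1),
\]
because $r\asymp N^\gamma$. So every polynomial estimate of $M_{12}=p_0+\lambda K_{12}$ of degree at most $\ell_n$ has mean squared error at least $\lambda^2(r-o(1))=(1-o(1))R^*$. The same holds for every off-diagonal entry.
\end{proof}

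\section{Conclusions and future work}

For smooth graphons, the variance of singular value thresholding can be made of lower order in polynomial time. What remains is the energy below the Kesten--Stigum threshold. On Sobolev balls this gives the risk $(1+o(1))R^*$, which matches the low-degree lower bound when $\alpha>d/2$.

Several questions remain. We make no claim that $R^*$ is optimal when $N^\gamma$ is of order $\sqrt n$ or larger, which can happen only for $\alpha\le d/2$; block models with more than $\sqrt n$ blocks are known to behave differently \cite{CMSW}. We have not determined the worst-case constant for H\"older balls. Finally, the parameters of Algorithm~\ref{alg:main} were chosen to keep the proof short. The resulting exponent $c$ is small and the constants are large, so a practical version needs further work.

\begin{thebibliography}{99}\small
\bibitem{BBK} F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2020. arXiv:1704.02945.
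\bibitem{BN} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 2011.
\bibitem{BS} M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 1967.
\bibitem{Bou} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 2002.
\bibitem{Cha} S. Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 2015.
\bibitem{CL} Y. Chen and J. Lei. Minimax optimal probability matrix estimation for graphon with spectral decay. arXiv:2410.01073.
\bibitem{CG} A. M. Childs and D. Gosset. Levinson's theorem for graphs II. \emph{J. Math. Phys.}, 2012.
\bibitem{CMSW} B. Chin, E. Mossel, Y. Sohn and A. S. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. \emph{COLT}, 2025. arXiv:2503.03047.
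\bibitem{DM} D. Dong and T. McKenzie. Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802.
\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem{GLZ} C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. \emph{Ann. Statist.}, 2015.
\bibitem{KBK} A. Kireeva, A. S. Bandeira and D. Kunisky. Computational lower bounds for multi-frequency group synchronization. arXiv:2406.03424.
\bibitem{KTV} O. Klopp, A. B. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.}, 2017.
\bibitem{LLV} C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 2017.
\bibitem{LY} P. Li and S.-T. Yau. On the Schr\"odinger equation and the eigenvalue problem. \emph{Comm. Math. Phys.}, 1983.
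\bibitem{Li} Z. Li. Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522.
\bibitem{LG} Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.}, 2024. arXiv:2308.15728.
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
\bibitem{Nad} R. R. Nadakuditi. OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. arXiv:1306.6042.
\bibitem{Pin} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 1980.
\bibitem{SKZ} A. Saade, F. Krzakala and L. Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. \emph{NeurIPS}, 2014.
\bibitem{SW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
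\bibitem{Xu} J. Xu. Rates of convergence of spectral methods for graphon estimation. arXiv:1709.03183.
\bibitem{ZSF} X. Zhong, C. Su and Z. Fan. Empirical Bayes PCA in high dimensions. \emph{J. R. Stat. Soc. B}, 2022.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:spectral}}\label{app}

At fixed rank, the loss $2-\theta^{-2}$ per eigenvalue follows from the known overlap formula for spiked matrices \cite{BN}. Here the rank grows, so we derive it from Lemma~\ref{lem:walk}.

Take $f$ from Lemma~\ref{lem:hard}. Write $K(x-y)=\sum_{l=1}^r\varepsilon_l\varphi_l(x)\varphi_l(y)$ with orthonormal sines and cosines $\varphi_l$, and let $\varphi_0=1$. The $n\times(r+1)$ matrix $(n^{-1/2}\varphi_l(x_i))$ has independent rows of squared norm $(r+1)/n=o(1/\log n)$. By the matrix Chernoff bound, its Gram matrix is within $o(1)$ of $I$ in spectral norm, with probability $1-O(1/n)$. Let $c_n=f(x,x)/(n\tau)\le2/\sqrt n$, which does not depend on $x$. On this event, $\Theta+c_nI$ has rank $r+1$ and its nonzero eigenvalues have modulus at least $\theta-o(1)$. So $\Tail_\delta(M)\le\tau^2nc_n^2\le1/n$. Since always $\Tail_\delta(M)\le1$, the second claim follows.

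Write $X\approx X'$ if $\|X-X'\|_F/\sqrt r\to0$ in probability. Call a matrix bounded if its spectral norm is at most a constant with probability tending to one. Since $N=\Omega(\log n)$, the matrix $H$ is bounded \cite[Lemma 2]{Xu}. Let $U$ be the orthonormal polar factor of $(n^{-1/2}\varphi_l(x_i))_{i,\,l\ge1}$. Put
\[
\varepsilon=\operatorname{diag}(\varepsilon_l),\qquad\Theta_1=\theta U\varepsilon U^\top,\qquad\Theta_0=p_0\one\one^\top/(n\tau).
\]
Then $\Theta-\Theta_0$ is bounded and $\Theta-\Theta_0\approx\Theta_1$.

Let $n\tau\tilde\Theta$ be a spectral estimator, diagonal in the eigenbasis $(\hat u_i)$ of $Y$, where $\hat u_1$ belongs to the largest eigenvalue. Put $Q=I-\hat u_1\hat u_1^\top$ and $\bar Y=QYQ$. By Weyl's inequality $\bar Y$ is bounded. Hence $Q\Theta_0Q$ is bounded, and it has rank at most one. As $r\to\infty$, it follows that $Q\Theta Q\approx\Theta_1$ and $\bar Y\approx\Theta_1+H$. The matrix $Q\tilde\Theta Q$ is diagonal in the same basis, so
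\begin{equation}\label{eq:diag}
\|\tilde\Theta-\Theta\|_F\ge\Big(r\theta^2-\sum_i(\hat u_i^\top\Theta_1\hat u_i)^2\Big)^{1/2}-o_P(\sqrt r).
\end{equation}

Fix a large $t$ and let $z=t+1/t$. Conditionally on the labels, apply Lemma~\ref{lem:walk}(a,b) with $X=U$ and $\Gamma=I/t$. By Lemma~\ref{lem:hard}, $\|\bar D-I\|\to0$. We obtain $U^\top W\approx I$ and $(z-H)W\approx tU$. Thus $(z-\Theta_1-H)W\approx U(t-\theta\varepsilon)$, and by the resolvent identity
\[
U^\top(z-\bar Y)^{-1}U\approx(t-\theta\varepsilon)^{-1}.
\]
For $|\vartheta|>1$, let $\nu_\vartheta$ be the spectral measure at the endpoint of a half-infinite path with diagonal entry $\vartheta$ at that endpoint. Its Stieltjes transform is $\int(z-x)^{-1}d\nu_\vartheta(x)=1/(t-\vartheta)$. It has a density on $[-2,2]$ and one atom, of mass $1-\vartheta^{-2}$. The functions $(z-x)^{-1}$ with large $z$ span a dense subspace of the continuous functions on any fixed compact interval. Hence, for every continuous $h$,
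\[
U^\top h(\bar Y)U\approx\operatorname{diag}\Big(\int h\,d\nu_{\theta\varepsilon_l}\Big).
\]

Take finitely many continuous functions $h_a\ge0$, each supported on an interval of length $\epsilon$, with $\sum_ah_a^2=1$ on a large fixed interval. With probability tending to one,
\[
\sum_i(\hat u_i^\top\Theta_1\hat u_i)^2\le\sum_a\tr\big(h_a(\bar Y)\Theta_1h_a(\bar Y)\Theta_1\big)=\theta^2\sum_{l=1}^r\sum_a\Big(\int h_a\,d\nu_{\theta\varepsilon_l}\Big)^2+o_P(r).
\]
The sum over $a$ is at most the probability that two independent draws from $\nu_{\theta\varepsilon_l}$ are within $\epsilon$ of each other. This tends to $(1-\theta^{-2})^2$ as $\epsilon\to0$. By \eqref{eq:diag},
\[
\|\tilde\Theta-\Theta\|_F^2\ge r\theta^2\big(1-(1-\theta^{-2})^2\big)-o_P(r)=r(2-\theta^{-2})-o_P(r).
\]
The left side is nonnegative, so its expectation is at least $r(2-\theta^{-2}-o(1))$. Multiplying by $\tau^2$ and inserting the value of $r$ from Lemma~\ref{lem:hard} proves the first claim. \qed

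\end{document}
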